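# The Fourth-Root Filter: The Only Consistent Way to Rank Adam's Coordinates under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective-update optimizers fine-tune a model by applying the Adam step to a small fraction of its parameters. The Momentum-Filtered Optimizer (MoFO) selects the entries with the largest momentum $|m|$, and it has been compared with rules such as $|m|/\sqrt v$ by experiment. We ask which rankings remain valid when gradients are noisy. For symmetric noise, any fixed $\beta_1$, and $\beta_2$ near one, exactly one ranking does: $|m|/v^{1/4}$. It drives the squared gradient to zero at rate $\tilde O(T^{-1/2})$, up to a term that vanishes as $\beta_2\to1$, without error feedback or extra memory. Every other ranking sends the loss to infinity on some smooth convex problem, already in dimension two. MoFO and its three published competitors fail even under Gaussian noise. When $\beta_1=\beta_2$, an explicit variant of the fourth-root filter converges with no residual term.

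## 1 Introduction

Fine-tuning adapts a pre-trained model to a new task, but it can erase what the model already knows. One remedy is to change few parameters at a time. Chen et al. (2025) proposed MoFO, which maintains Adam's moments $m$ and $v$ and applies the step $m/\sqrt v$ only to the fraction $\alpha$ of each block with the largest $|m|$. They proved that full-batch MoFO converges. They also tested four rankings: $|m|$, $|g|$, $|m|/\sqrt v$ and $|g|/\sqrt v$.

In practice, gradients come from mini-batches, so the selected set depends on the noise. Arbitrary noise cannot distinguish good rankings from bad ones, since it can defeat both Adam (Reddi et al., 2018) and top-$k$ SGD (Beznosikov et al., 2023) separately. Symmetric noise is a fairer test. As Theorem 1 shows, neither ingredient alone fails under it when $\beta_2\to1$. This leads to the question: *under symmetric noise, how may the coordinates be ranked so that filtered Adam still minimizes the loss?*

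The answer is unique, and it is none of the four tested rules. Our contributions are the following.

- We prove that ranking by $|m|/v^{1/4}$ converges on non-convex losses for every fixed $\beta_1$. For $\beta_1=\beta_2$, we give a variant with no residual error.
- We prove that every other ranking diverges, for every $\beta_1$ and every nontrivial update fraction.
- We prove that the four tested rules diverge under Gaussian noise. MoFO also diverges under symmetric noise for every pair $(\beta_1,\beta_2)$ covered by its full-batch theorem.

## 2 Filtered Adam

### 2.1 Motivation

**How a filter turns noise into ascent.** Freeze $v=(4,1)$, let the true gradient be $h=\nu(3,2)$ with $\nu>0$ small, and let $m=h\pm(1,1)$ with a fair random sign. Suppose one coordinate is updated. MoFO picks coordinate 1 when the noise is positive and coordinate 2 when it is negative. Its step direction $U$ therefore satisfies

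$$\mathbb E\langle h,U\rangle=\tfrac12\Big[\tfrac{3\nu(1+3\nu)}{2}+2\nu(2\nu-1)\Big]=-\tfrac{\nu}{4}+O(\nu^2)<0 .$$

The expected step goes uphill. The filter compares the coordinates in one scale, while Adam moves them in another.

**Matching the two scales.** The step $m_i/\sqrt{v_i}$ is the derivative in $m_i$ of $m_i^2/(2\sqrt{v_i})$. If the filter ranks by this quantity, the filtered step is a subgradient of an even convex function of $m$. Symmetric noise cannot reverse such a map on average.

### 2.2 Formulation of Filtered Adam

The parameters are split into blocks of sizes $d_1,\dots,d_B$. A *mask* is a set of coordinates containing $\lceil\alpha d_b\rceil$ entries of each block $b$. Norms are Euclidean unless marked, and vector operations are entrywise.

Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1]$ and $\varepsilon\ge0$. Given i.i.d. samples $\omega_t$, let $g_t=g(\theta_{t-1},\omega_t)$ and

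$$m_t=\frac{\sum_{n\le t}\beta_1^{t-n}g_n}{\sum_{n\le t}\beta_1^{t-n}},\qquad v_t=\varepsilon+\frac{\sum_{n\le t}\beta_2^{t-n}g_n^2}{\sum_{n\le t}\beta_2^{t-n}},$$

$$U_t=\mathbf 1_{S_t}\odot\frac{m_t}{\sqrt{v_t}},\qquad \theta_t=\theta_{t-1}-\eta_tU_t .$$

These are Adam's bias-corrected moments, and $\beta_2=1$ gives a running mean. In each block, the mask $S_t$ takes the entries with the largest scores $s(|m_{t,i}|,v_{t,i})$, with ties broken by index.

**Definition 1.** A *score* is a continuous function $s(a,v)$ of $a\ge0$ and $v>\varepsilon$ such that $s(0,v)=0$ and $s(\cdot,v)$ is $C^1$ with positive derivative on $(0,\infty)$. It is a *fourth-root score* if it is an increasing function of $a/v^{1/4}$.

A coordinate with $v=\varepsilon$ has $m=0$, and we give it score and step zero.

We also allow *exploration*: independently at each step, with probability $q\in[0,1)$, the mask is drawn uniformly at random instead. The algorithm of Chen et al. is the case $s(a,v)=a$, $q=0$, $\varepsilon=0$.

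## 3 Theoretical Analysis

### 3.1 Convergence Result

**Assumption 1.** The loss satisfies $\mathcal L\ge\mathcal L^*$. For every $\theta$, the noise $g(\theta,\omega)-\nabla\mathcal L(\theta)$ has the same law as its negative, and $\mathbb E\|g(\theta,\omega)\|^4\le G^4$. Each $g(\cdot,\omega)$ is $L$-Lipschitz. If $q=0$, the noise does not depend on $\theta$ and has full support.

The last condition gives every coordinate a chance of being selected. The noise coordinates may be arbitrarily dependent.

**Theorem 1 (Convergence).** *Suppose Assumption 1 holds, $\varepsilon>0$ and $\eta_t=\eta/\sqrt t$. Consider either of the following filters.*

*(A) A fourth-root score, with $R=(1-\beta_2)\log\frac{e}{1-\beta_2}$, read as $0$ when $\beta_2=1$.*

*(B) The ranking $\sqrt v-\sqrt{v-m^2}$ with $\beta_1=\beta_2$, and $R=0$.*

*Then for all $T\ge1$,*

$$\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac Cc\left(\frac{\mathcal L(\theta_0)-\mathcal L^*+\eta+\eta^2\log^2(eT)}{\eta\sqrt T}+R\right).$$

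*Here $C$ depends only on $\beta_1,L,G,\varepsilon$. If $q>0$, then $c=q\alpha$. If $q=0$, then $c>0$ depends only on $\beta_1,G,\varepsilon$ and the noise law.*

The ranking in (B) lies between $m^2/(2\sqrt v)$ and $m^2/\sqrt v$. Taking $\alpha=1$ in (A) covers Adam. Holding $v_t$ constant in the proof covers top-$k$ SGD with momentum.

**Proof sketch.** The filter is discontinuous, and the mask, the momentum and the preconditioner all depend on the same noise. We proceed in three steps.

*Step I.* The step is a subgradient of a convex potential $\Psi$, so $\langle h,U\rangle\ge\Psi(m)-\Psi(m-h)$. The right side is continuous in the optimizer state.

*Step II.* Continuity lets us freeze the iterate over a window of logarithmic length. Then $m\approx h+\zeta$ with $\zeta$ symmetric.

*Step III.* Symmetry turns $\mathbb E[\Psi(h+\zeta)-\Psi(\zeta)]$ into a second difference of $\Psi$, which is at least a multiple of $\|h\|^2$.

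### 3.2 Divergence of Every Other Filter

A *convex instance* consists of a starting point, an additive symmetric noise with finite fourth moment, and a loss. The loss must be convex, coercive and 1-smooth, with bounded gradient and a unique minimizer.

**Definition 2.** The algorithm *diverges* on an instance if there is $h\ne0$ such that the event

$$\nabla\mathcal L(\theta_t)=h\ \text{ for all }t\ge0,\qquad \mathcal L(\theta_t)\to\infty$$

has probability tending to one as $\eta_1\to0$, uniformly over nonincreasing schedules with $\sum_t\eta_t=\infty$.

Reducing the learning rate therefore does not help. On this event the model also moves infinitely far from its pre-trained state.

**Theorem 2 (Uniqueness).** *Fix $\beta_1\in[0,1)$, $q\in[0,1)$, $\varepsilon\ge0$, and any blocks and $\alpha$ for which some block is not updated in full. If $s$ is not a fourth-root score, there are a convex instance with full-support noise and a number $\beta^*<1$ such that the algorithm diverges for every $\beta_2\in[\beta^*,1]$.*

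**Proof sketch.** For two values of $v$, the score defines a curve of tied momenta. Across this curve the step jumps. Unless the score is a fourth-root score, the jump somewhere fails to be normal to the curve. We design noise that visits such a point, and the mechanism of Section 2.1 then applies.

Call a score *consistent* if, on every problem satisfying Assumption 1 and with $\eta_t=\eta/\sqrt t$,

$$\lim_{\beta_2\uparrow1}\ \sup_{\eta,\theta_0}\ \inf_t\ \mathbb E\|\nabla\mathcal L(\theta_t)\|^2=0 .$$

Theorems 1 and 2 give the classification.

**Corollary 1.** *In the setting of Theorem 2 with $\varepsilon>0$, a score is consistent if and only if it is a fourth-root score.*

### 3.3 The Filters Used in Practice

Theorem 2 uses specially designed noise and takes $\beta_2$ close to one. For the published filters, either feature can be removed.

**Theorem 3.** *Let $\varepsilon\ge0$.*

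*(a) Let $q=0$, $\alpha\in(0,1)$, $\beta_1\in[0,1)$ and $p\in[0,\frac12]\setminus\{\frac14\}$. Rank by $|m_t|/v_t^p$ or by $|g_t|/v_t^p$. There is a single-block convex instance with nondegenerate Gaussian noise on which the algorithm diverges for all $\beta_2\le1$ sufficiently close to one.*

*(b) Let $0\le\beta_1<\sqrt{\beta_2}<1$ and $q\in[0,1)$. Rank by $|m_t|$, with $d=2$ and $\alpha=\frac12$. There is a convex instance with four-valued noise on which the algorithm diverges.*

Part (a) contains all four rules tested by Chen et al. Part (b) includes the default $(\beta_1,\beta_2)=(0.9,0.999)$. If $\beta_1=\beta_2$ and $q,\varepsilon>0$, filter (B) converges on the instance in (b) with the same hyperparameters.

## 4 Related Works

### 4.1 Selective Updates

**Greedy rules.** The Gauss–Southwell–Lipschitz rule ranks coordinates by $|\nabla_i\mathcal L|/\sqrt{L_i}$ (Nutini et al., 2015). The fourth-root score has this form with $L_i=\sqrt{v_i}$, so the formula has a classical precedent. In that deterministic setting, the choice of rule affects the rate. Here it decides whether the method converges.

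**Masked Adam.** The closest work is Chen et al. (2025), whose guarantee is for full batches. MGUP (Chang and Yuan, 2025) ranks by $mg/\sqrt v$, which is the fourth-root ranking when $\beta_1=0$. Its guarantees do not depend on the ranking, and they require a nonzero step on every coordinate. Joo et al. (2026) study random masks. We know of no earlier characterization of the valid rankings.

### 4.2 Optimization under Symmetric Noise

**Nonlinear SGD.** The idea that symmetric noise preserves descent for odd monotone maps goes back to Polyak and Tsypkin (1979). Jakovetić et al. (2023) and Armacki et al. (2024) develop it for coordinatewise and radial maps, without momentum or preconditioning. Top-$k$ selection belongs to neither class, and is usually stabilized by error feedback (Stich et al., 2018).

**Adam.** Zhang et al. (2022) show that large $\beta_2$ gives convergence to a neighborhood of stationarity. Dereich et al. (2025) show, for a class of quadratics, that exact convergence is equivalent to symmetry of the data. Transferring a stationary drift to the actual iterates is an established route to Adam counterexamples; see Heilman and Mohanty (2026). Filter (B) uses the fact that $v-m^2$ is a variance when $\beta_1=\beta_2$ (Orvieto and Gower, 2025).

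## 5 Conclusion and Limitations

Under symmetric noise, the Adam step determines its own selection rule. Ranking by $|m|/v^{1/4}$ is consistent, and no other ranking is.

These are worst-case results, and we report no experiments. They do not contradict MoFO's full-batch theorem or its measured benefits. The counterexamples have gradients that are small relative to the noise, and the Gaussian ones with $p<\frac12$ need high dimension. Theorem 1 assumes symmetry and a uniform fourth-moment bound, and its constant $c$ can be very small without exploration. We do not know whether $R$ can be removed when $\beta_1\ne\beta_2$.

## Appendix A: Theoretical Analysis

**Roadmap.** Appendix A.1 constructs the potential, and A.2 uses it to prove Theorem 1. Appendix A.3 reduces divergence to the sign of one expectation. Appendices A.4 and A.5 compute that sign for Theorems 2 and 3.

Throughout, $\mathcal S_t$ is the family of masks available at step $t$. It is a single random mask on an exploration step, and the family of all masks otherwise.

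### A.1 Supplementary Analysis on the Filter Potential

In the two cases of Theorem 1, define

$$\text{(A)}\quad\phi(a,w)=\frac{a^2}{2\sqrt w},\quad w_t=v_t;\qquad\qquad\text{(B)}\quad\phi(a,w)=\sqrt{a^2+w}-\sqrt w,\quad w_t=v_t-m_t^2 .$$

In (B), $w_t-\varepsilon$ is a weighted variance. Thus $w_t\ge\varepsilon$ in both cases. Let

$$\Psi_t(m,w)=\max_{S\in\mathcal S_t}\sum_{i\in S}\phi(m_i,w_i).$$

**Lemma 1.** *The function $\Psi_t$ is even and convex in $m$. For every vector $h$,*

$$\langle h,U_t\rangle\ge\Psi_t(m_t,w_t)-\Psi_t(m_t-h,w_t).\tag{1}$$

*For $w,w'\ge\varepsilon$,*

$$|\Psi_t(m,w)-\Psi_t(m',w')|\le\frac{(\|m\|+\|m'\|)\|m-m'\|}{\sqrt\varepsilon}+\frac{\|m'\|^2\|w-w'\|_\infty}{4\varepsilon^{3/2}}.\tag{2}$$

*Proof.* The function $\phi$ is even and convex in $a$, and $\partial_a\phi(m_{t,i},w_{t,i})=m_{t,i}/\sqrt{v_{t,i}}$. The mask $S_t$ attains the maximum at $(m_t,w_t)$. Hence $U_t$ is a subgradient there, which gives (1).

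In both cases, $|\partial_a\phi|\le|a|/\sqrt\varepsilon$ and $|\partial_w\phi|\le a^2/(4\varepsilon^{3/2})$. Summing over coordinates and applying Cauchy–Schwarz gives (2). ∎

### A.2 Proof of Theorem 1 (Convergence)

Constants $C$ depend only on $\beta_1,L,G,\varepsilon$. Minkowski's inequality gives $\|m_t\|_{L^4}\le G$ and $\|U_t\|_{L^4}\le G/\sqrt\varepsilon$. Also $\|\nabla\mathcal L\|\le G$.

In (A), let $b_t=1/\sum_{r<t}\beta_2^r$, the largest weight in $v_t$. It satisfies

$$\max(1/t,\,1-\beta_2)\le b_t\le 1/t+1-\beta_2 .$$

In (B), let $b_t=1/t$. Put $\ell=\ell_t=\lceil\log(e/b_t)/(1-\beta_1)\rceil$, so that $\beta_1^\ell\le b_t$.

All but at most $C$ indices satisfy $t\ge2\ell_t$. Fix such a $t$, and set

$$\tau=t-\ell,\qquad h=\nabla\mathcal L(\theta_\tau),\qquad\Delta_t=\ell(\eta_t+b_t).$$

**Freezing the iterate.** For $\tau<n\le t$, let $\tilde\xi_n=g(\theta_\tau,\omega_n)-h$. Given the history $\mathcal F_\tau$, these vectors are i.i.d. and symmetric, with second moment at most $G^2$. Define

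$$a_n=\frac{\beta_1^{t-n}}{\sum_{r<\ell}\beta_1^r},\qquad\zeta=\sum_{n=\tau+1}^ta_n\tilde\xi_n,\qquad\tilde w=\begin{cases}v_\tau&\text{in (A)},\\ \varepsilon+\sum_na_n\tilde\xi_n^2-\zeta^2&\text{in (B)}.\end{cases}$$

For $\tau\le n\le t$ we have $\|\theta_n-\theta_\tau\|_{L^4}\le C\ell\eta_t$. Moreover, $m_t=(1-\lambda)\sum_na_ng_n+\lambda m_\tau$ for some $\lambda\in[0,\beta_1^\ell]$. The Lipschitz assumption gives the first of the estimates

$$\|m_t-h-\zeta\|_{L^4}\le C\Delta_t,\qquad\big\|\,\|w_t-\tilde w\|_\infty\big\|_{L^2}\le C\Delta_t.\tag{3}$$

For the second estimate in (A), the last $\ell$ samples carry total weight at most $\ell b_t$ in $v_t$, so the bound is $2\ell b_tG^2$. In (B), write

$$\tilde w=\varepsilon+\sum_na_n(h+\tilde\xi_n)^2-(h+\zeta)^2,$$

and decompose $v_t$ with the same $\lambda$. Then use $\|x^2-y^2\|_\infty\le\|x-y\|(\|x\|+\|y\|)$ and Hölder's inequality.

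Since $\|\nabla\mathcal L(\theta_{t-1})-h\|_{L^4}\le C\Delta_t$, estimates (1)–(3) yield

$$\mathbb E\langle\nabla\mathcal L(\theta_{t-1}),U_t\rangle\ge\mathbb E\big[\Psi_t(\zeta+h,\tilde w)-\Psi_t(\zeta,\tilde w)\big]-C\Delta_t.\tag{4}$$

**Using symmetry.** Given $\mathcal F_\tau$ and $\mathcal S_t$, the pairs $(\zeta,\tilde w)$ and $(-\zeta,\tilde w)$ have the same law. Since $\Psi_t$ is even, $\Psi_t(\zeta+h,\tilde w)$ and $\Psi_t(\zeta-h,\tilde w)$ have the same mean.

Let $\tilde S$ attain the maximum in $\Psi_t(\zeta,\tilde w)$, and use it as a candidate at $\zeta\pm h$. The expectation on the right of (4) is then at least

$$\mathbb E\sum_{i\in\tilde S}\Big[\frac{\phi(\zeta_i+h_i,\tilde w_i)+\phi(\zeta_i-h_i,\tilde w_i)}2-\phi(\zeta_i,\tilde w_i)\Big]\ge\frac12\,\mathbb E\sum_{i\in\tilde S}\mu_ih_i^2,$$

where $\mu_i=\min_{|a-\zeta_i|\le G}\partial_a^2\phi(a,\tilde w_i)>0$.

**Every coordinate is selected sometimes.** In (A), let $\mathcal G=\{\|v_\tau\|_\infty\le\varepsilon+2G^2\}$. The vector $v_\tau-\varepsilon$ is a weighted sum of conditional means, with entries at most $G^2$, plus a sum of martingale differences. The latter has second moment at most $b_\tau G^4$. By Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le b_\tau\le2b_t$. In (B), let $\mathcal G$ be the whole space.

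We claim that on $\mathcal G$,

$$\mathbb E[\mu_i\mathbf 1\{i\in\tilde S\}\mid\mathcal F_\tau]\ge c/C .$$

Suppose first that $q>0$. With conditional probability at least $\frac12$, we have $\sum_na_n\|\tilde\xi_n\|^2\le2G^2$. Then $|\zeta_i|\le\sqrt2G$ and $\tilde w_i\le\varepsilon+2G^2$, so $\mu_i\ge1/C$. Independently, exploration selects $i$ with probability at least $q\alpha$. This proves the claim for $q>0$.

Now suppose that $q=0$. Consider the conditionally independent events

$$\sum_{n<t}a_n\|\tilde\xi_n\|^2\le2G^2\qquad\text{and}\qquad\|\tilde\xi_t-Me_i\|\le1 .$$

The first has conditional probability at least $\frac12$. On their intersection, $|\zeta_j|\le\sqrt2G+1$ for $j\ne i$, while

$$(1-\beta_1)(M-1)-\sqrt2G\le\zeta_i\le M+1+\sqrt2G,\qquad\tilde w_i\le\varepsilon+2G^2+(M+1)^2 .$$

In both cases, $a^2/(2\sqrt{a^2+w})\le\phi(a,w)\le a^2/(2\sqrt\varepsilon)$. Hence, for a large $M=M(\beta_1,G,\varepsilon)$, coordinate $i$ has the strictly largest value of $\phi$, and $\mu_i\ge1/C$. The claim follows with $c=\min_i\mathbb P(\|\xi-Me_i\|\le1)$, where $\xi$ is the noise. Full support makes $c$ positive.

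**Summing.** Let $\Gamma=\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2$. For $2\ell_t\le t\le T$, we have shown

$$\mathbb E\langle\nabla\mathcal L(\theta_{t-1}),U_t\rangle\ge c\Gamma/C-C\Delta_t .$$

For the other indices, the same bound holds with $\Delta_t$ replaced by one, because $\Gamma\le G^2$. The descent lemma gives

$$\sum_{t\le T}\eta_t\,\mathbb E\langle\nabla\mathcal L(\theta_{t-1}),U_t\rangle\le\mathcal L(\theta_0)-\mathcal L^*+C\sum_{t\le T}\eta_t^2 .$$

Finally, $\ell_t\le C\log(et)$ and $\ell_tb_t\le C(\log(et)/t+R)$. Dividing by $\sum_{t\le T}\eta_t\ge\eta\sqrt T$ proves the theorem. ∎

### A.3 From Uphill Drift to Divergence

The *linear run* is the algorithm driven by $g_t=h+\xi_t$, where the $\xi_t$ are i.i.d. with finite fourth moment. Its directions $U_t$ do not depend on the learning rates.

**Lemma 2.** *Suppose that $0<\rho<\|h\|$ and that, in the linear run, almost surely*

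$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\langle h,U_t\rangle+\rho\|U_t\|\big)<0.\tag{5}$$

*Then the algorithm diverges on a convex instance determined by $h$, $\rho$ and the noise.*

*Proof.* Let $K$ be the convex hull of $\pm h$ and the ball of radius $\rho$. Set

$$\mathcal L(\theta)=\max_{y\in K}\big\{\langle y,\theta\rangle-\tfrac12\|y\|^2\big\},\qquad\theta_0=2h .$$

The gradient of $\mathcal L$ is the projection onto $K$. Thus $\mathcal L$ is convex and 1-smooth, with bounded gradient. It equals $\|\theta\|^2/2$ near zero and is at least $\rho\|\theta\|-\rho^2/2$, so it has all the required properties.

Let $N(z)=\langle h,z\rangle-\rho\|z\|$. If $N(\theta-h)\ge0$, then $\langle y-h,\theta-h\rangle\le0$ for all $y\in K$. Hence $\nabla\mathcal L(\theta)=h$ and $\mathcal L(\theta)=\langle h,\theta\rangle-\|h\|^2/2$.

Put $Y_t=N(-U_t)$. By (5), there are random $\gamma>0$ and $A<\infty$, not depending on the schedule, such that $\sum_{t\le T}(Y_t-\gamma)\ge-A$ for all $T\ge0$. The function $N$ is superadditive and positively homogeneous. By Abel summation, the linear run therefore satisfies

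$$N(\theta_T-h)\ge N(h)+\sum_{t\le T}\eta_tY_t\ge N(h)-\eta_1A+\gamma\sum_{t\le T}\eta_t .$$

On the event $\eta_1A\le N(h)$, induction shows that the run on $\mathcal L$ equals the linear run, and so $\mathcal L(\theta_T)\to\infty$. Since $N(h)>0$, the probability of this event tends to one as $\eta_1\to0$. ∎

Extend the noise to negative times, and define

$$m^*=(1-\beta_1)\sum_{r\ge0}\beta_1^rg_{-r},\qquad v^*=\varepsilon+(1-\beta_2)\sum_{r\ge0}\beta_2^rg_{-r}^2,\qquad\bar v=\varepsilon+\mathbb Eg_0^2 .$$

When $\beta_2=1$, set $v^*=\bar v$.

Let $F(m,v)$ be the largest value of $\langle h,\mathbf 1_S\odot m/\sqrt v\rangle$ over the masks that the filter could select under some tie-breaking rule. We suppress its dependence on $\mathcal S_0$, and on $g_0$ when the filter ranks gradients. The function $F$ is upper semicontinuous, and continuous away from ties.

**Lemma 3.**

*(a) If $\mathbb E(v_i^*)^{-2}<\infty$ for all $i$ and $\mathbb EF(m^*,v^*)<0$, then (5) holds for all small $\rho>0$.*

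*(b) Suppose $\xi$ has a density, its coordinates have bounded densities, and $D:=\mathbb EF(m^*,\bar v)<0$. Then (5) holds with one small $\rho>0$ for all $\beta_2$ in some interval $[\beta^*,1]$ with $\beta^*<1$.*

*Proof.* Let $F_\rho=F+\rho\|m/\sqrt v\|$, and let $(m_t^*,v_t^*)$ be the time shifts of $(m^*,v^*)$. For $\beta_2<1$,

$$m_t^*=(1-\beta_1^t)m_t+\beta_1^tm_0^*,\qquad v_t^*=(1-\beta_2^t)v_t+\beta_2^tv_0^* .$$

The moment bounds and the Borel–Cantelli lemma give $m_t-m_t^*\to0$ and $v_t/v_t^*\to1$ almost surely. For $\beta_2=1$, the second limit is the strong law of large numbers.

Let $F_\rho^\delta(m,v)$ be the supremum of $F_\rho(m',v')$ over $\|m'-m\|\le\delta$ and $\|v'/v-1\|_\infty\le\delta$. For $\delta\le\frac12$, its absolute value is at most a constant times

$$W=(1+\|m\|)\max_iv_i^{-1/2},$$

which is square integrable at $(m^*,v^*)$. By the ergodic theorem, the left side of (5) is at most $\mathbb EF_\rho^\delta(m^*,v^*)$. Letting $\delta\downarrow0$ bounds it by $\mathbb EF_\rho(m^*,v^*)$. This proves (a).

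For (b), let $\frac12\le\beta_2<1$ and group the terms of $v_i^*$ in fives. This exhibits $v_i^*-\varepsilon$ as a convex combination of copies of a variable $Q\ge\frac1{80}\sum_{r=0}^4g_{-r,i}^2$. The bounded density gives $\mathbb P(Q\le x)=O(x^{5/2})$. By Jensen's inequality, $\mathbb E(v_i^*)^{-2}$ is bounded uniformly in $\beta_2$, and hence so is $\mathbb EW^2$.

As $\beta_2\to1$, we have $v^*\to\bar v$ in $L^2$. Ties at $(m^*,\bar v)$ have probability zero, because the ranked vector has a density. Uniform integrability gives $\mathbb EF_\rho(m^*,v^*)\to\mathbb EF_\rho(m^*,\bar v)$, and the limit is negative for small $\rho$. ∎

### A.4 Proof of Theorem 2 (Uniqueness)

Write $\beta=\beta_1$. By Lemmas 2 and 3(b), it suffices to construct $h$ and a suitable noise with $D<0$.

**Step 1: A bad tie.** Take $V_1,V_2>\varepsilon$, ordered so that $\sup s(\cdot,V_1)\le\sup s(\cdot,V_2)$. Define $\varphi$ by

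$$s(\varphi(a),V_2)=s(a,V_1).$$

Then $\varphi$ is continuous and increasing, $\varphi(0)=0$, and $\varphi$ is $C^1$ on $(0,\infty)$.

Suppose that $\varphi(a)\varphi'(a)/\sqrt{V_2}=a/\sqrt{V_1}$ for all $a>0$ and all such pairs. Integrating gives $\varphi(a)=(V_2/V_1)^{1/4}a$, which makes $s$ a fourth-root score. So for some pair there is an open interval of values $a$ on which

$$\varphi'(a)\ne\frac{a\sqrt{V_2}}{\varphi(a)\sqrt{V_1}}.\tag{6}$$

For each positive number $\lambda$ of the form $\beta^r$ with $r\ge0$, the function $z\mapsto\varphi(\lambda z)-\lambda\varphi(z)$ has countably many isolated zeros. Choose $a$ in the interval, avoiding all of them, and put $b=\varphi(a)$. A $C^1$ function has zero derivative at a non-isolated zero. Therefore, for each such $\lambda$,

$$\varphi(\lambda a)=\lambda b\quad\Longrightarrow\quad\varphi'(\lambda a)=\varphi'(a).\tag{7}$$

Choose $u_2$ strictly between the two sides of (6), and set

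$$\Delta=\big|a/\sqrt{V_1}-u_2b/\sqrt{V_2}\big|>0 .$$

**Step 2: The step near the tie.** Take a block in which $k$ entries are selected and at least one is not. Label two of its coordinates 1 and 2, and let $u=e_1+u_2e_2$. Define vectors $x$ and $V$ as follows.

- Coordinates 1 and 2 have $(x_i,V_i)=(a,V_1)$ and $(b,V_2)$.
- Another $k-1$ coordinates of the block have $(A,V_1)$. Here $A>a$ is chosen so that $\varphi(\lambda A)\ne\lambda b$ for all the above $\lambda$, which excludes countably many values.
- All remaining coordinates have $(0,V_1)$.

Let $J(y)=\langle u,\mathbf 1_S\odot y/\sqrt V\rangle$, where $S$ is the greedy mask at $(y,V)$. Consider $y_\pm=\pm\lambda x+\nu u+o(\nu)$ as $\nu\downarrow0$.

If $\varphi(\lambda a)\ne\lambda b$, neither coordinate 1 nor coordinate 2 is tied with any other coordinate of the block at $\lambda x$. Each has the same selection status at $y_+$ and $y_-$, so $J(y_+)+J(y_-)\to0$.

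If $\varphi(\lambda a)=\lambda b$, exactly one of the two is selected. By (7),

$$|y_{\pm,2}|-\varphi(|y_{\pm,1}|)=\pm\nu\,(u_2-\varphi'(a))+o(\nu).$$

When $u_2>\varphi'(a)$, the filter picks coordinate 2 at $y_+$ and coordinate 1 at $y_-$. The sum $J(y_+)+J(y_-)$ then tends to $\lambda(u_2b/\sqrt{V_2}-a/\sqrt{V_1})$, which is negative by the choice of $u_2$. When $u_2<\varphi'(a)$, the selections and the inequality are both reversed. In either case,

$$J(y_+)+J(y_-)\to-\lambda\Delta.\tag{8}$$

**Step 3: Noise that visits the tie.** Put $h=\nu u$ and $\delta=\sqrt\nu$. Let

$$\xi=\frac{\chi}{1-\beta}\,x+H\,\sigma\odot Z,$$

where the following variables are independent:

- $\chi=\pm1$ with probability $\delta/2$ each, and $\chi=0$ otherwise;
- $Z$ is a standard Gaussian vector;
- $H=\nu^{-2}$ with probability $\nu^4$, and $H=\nu^2$ otherwise.

For small $\nu$, we have $1\le\mathbb EH^2\le2$. We can therefore choose positive, bounded $\sigma_i$ such that $\bar v=V$ exactly. This noise is symmetric, has full support, and meets the density and moment conditions of Lemma 3(b).

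Since $\mathbb EH\le2\nu^2$,

$$m^*=\nu u+x\sum_{r\ge0}\beta^r\chi_{-r}+e,\qquad\mathbb E\|e\|=O(\nu^2),$$

with $e$ independent of the $\chi$'s. Let $N$ be the least $r$ with $\chi_{-r}\ne0$, and let $J_r=\mathbb E[J(m^*)\mid N=r]$. Then

$$\delta^{-1}\mathbb EJ(m^*)=\sum_{r\ge0}(1-\delta)^rJ_r,\qquad|J_r|\le C(\beta^r+\nu).$$

Fix $r$ with $\beta^r>0$, and condition on $N=r$. The gap to the next nonzero $\chi$ is geometric with mean $\nu^{-1/2}$, which is much larger than $\log(1/\nu)$. Hence $m^*=\pm\beta^rx+\nu u+o(\nu)$ in probability, with a fair sign. The remainder also tends to zero in $L^1$.

Step 2 now shows that $J_r$ tends to $0$ or to $-\beta^r\Delta/2$, and that $J_0\to-\Delta/2$. The terms with $r\ge r_0$ contribute $O(\beta^{r_0}+\nu/\delta)$. Letting $\nu\to0$ and then $r_0\to\infty$, or taking $r_0=1$ if $\beta=0$, gives

$$\limsup_{\nu\to0}\ \delta^{-1}\mathbb EJ(m^*)\le-\Delta/2 .$$

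An exploration step contributes at most $\sum_ih_i^2/\sqrt{V_i}=O(\nu^2)$ to $D$. Thus

$$D\le-(1-q)\,\nu^{3/2}\big(\Delta/2-o(1)\big)+O(\nu^2)<0$$

for small $\nu$. ∎

### A.5 Proof of Theorem 3 (The Filters Used in Practice)

**Part (a).** We again show that $D<0$. For noise $\mathcal N(0,\Sigma)$, we have $m^*\sim\mathcal N(h,\kappa^2\Sigma)$, where $\kappa^2=(1-\beta_1)/(1+\beta_1)$. Below, $Z$ and the $Z_i$ are independent standard normal variables.

*Ranking momenta, $p<\frac12$.* Since $p\ne\frac14$, we can label $\{V_1,V_2\}=\{\varepsilon+1,\varepsilon+2\}$ so that the numbers $w_j=V_j^{2p-1/2}$ satisfy $w_1<w_2$.

Fix a small $c_0>0$. Choose $\gamma_1>\gamma_2>0$ with $w_1\gamma_1<w_2\gamma_2$, and let $\bar\gamma$ be their mean. After scaling both down, we have $\gamma_1\le c_0$ and

$$D_\infty:=w_1\gamma_1\mathbb P(c_0Z>-\bar\gamma)-w_2\gamma_2\mathbb P(c_0Z<-\bar\gamma)<0 .$$

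Use two groups of coordinates. For $i$ in group $j$, set

$$h_i=\kappa\gamma_jV_j^p,\qquad\xi_i=V_j^p(c_0Z+\sigma_jZ_i),$$

with $\sigma_j>0$ chosen so that $\bar v_i=V_j$. Give group $j$ exactly $\lceil\exp(\Lambda^2/(2\sigma_j^2))\rceil$ coordinates.

Suppose for now that one coordinate is selected. In law, the scores are $\kappa|y_i|$ with $y_i=\gamma_j+c_0Z+\sigma_jZ_i$. Selecting $i$ contributes $\kappa^2w_j\gamma_jy_i$ to $F$.

We use the standard facts that $\max_{i\le n}Z_i-\sqrt{2\log n}\to0$ in probability and that $\mathbb E\max_{i\le n}Z_i^2=O(\log n)$. As $\Lambda\to\infty$, the largest and smallest $y_i$ in group $j$ are therefore

$$\gamma_j+c_0Z\pm\Lambda+o(1)$$

in probability. If $c_0Z>-\bar\gamma$, the winner is asymptotically a positive entry of group 1. If $c_0Z<-\bar\gamma$, it is a negative entry of group 2. By uniform integrability, $D/\Lambda\to\kappa^2D_\infty<0$.

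Fix a large $\Lambda$. For the given $\alpha$, take $d$ so large that $d-k+1$ is at least the total size of the groups, where $k=\lceil\alpha d\rceil$. Give each added coordinate $h_i=0$ and independent Gaussian noise. Let $k-1$ of the added variances tend to infinity and the others tend to zero. Since $p<\frac12$, their scores tend to infinity and zero respectively. In the limit, exactly one slot remains for the two groups. Dominated convergence gives $D<0$ for suitable finite, positive variances.

*Ranking momenta, $p=\frac12$.* Take any $d$ with $k=\lceil\alpha d\rceil<d$, and set

$$h_i=\frac1i,\qquad\xi_i=\frac{Z+\nu^2Z_i}{\nu i^2}.$$

In law, $m_i^*/\sqrt{\bar v_i}=(\kappa Z+\nu i+\kappa\nu^2Z_i)(1+O(\nu^2))$. As $\nu\to0$, the filter picks the last $k$ coordinates if $Z>0$ and the first $k$ if $Z<0$. Hence

$$D\to\frac{\kappa}{\sqrt{2\pi}}\Big(\sum_{i>d-k}\frac1i-\sum_{i\le k}\frac1i\Big)<0 .$$

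*Ranking gradients.* Write $m^*=(1-\beta_1)g_0+\beta_1m'$, where $m'$ has mean $h$ and is independent of $g_0$. Then

$$D=(1-\beta_1)D_0+\beta_1\,\mathbb E\sum_{i\in S}h_i^2/\sqrt{\bar v_i},$$

where $D_0$ is the drift without momentum. Use the preceding examples with $\kappa=1$.

In the first example, take the limit in the added variances. The last expectation is then bounded independently of $\Lambda$, while $D_0\to-\infty$. In the second example, the last expectation is $O(\nu)$, while $D_0$ has a negative limit. So $D<0$ in both cases.

**Part (b).** Let $z_t$ be independent fair signs. Independently, declare each step a *spike* with probability $1/\log M$. Set $\xi_t=z_t(M,1)$ at spikes and $\xi_t=z_t(1,1)$ otherwise. Let $h=\nu(u_1,1)$ with $u_1>1$ and $h_1\le\frac12$.

For large $M$, all gradient entries have magnitude at least $\frac12$, so $v_i^*\ge\frac14$. Since $\beta_1^2<\beta_2$, Cauchy–Schwarz bounds $|m_i^*|/\sqrt{v_i^*}$ independently of $M$. By Lemmas 2 and 3(a), it suffices to show that $\mathbb EF(m^*,v^*)<0$.

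Define the spike-free quantities

$$\bar z=(1-\beta_1)\sum_{r\ge0}\beta_1^rz_{-r},\qquad w_i=\varepsilon+(1-\beta_2)\sum_{r\ge0}\beta_2^r(h_i+z_{-r})^2 .$$

Then $m_2^*=h_2+\bar z$ and $v_2^*=w_2$. If $N$ is the age of the latest spike, then for large $M$,

$$|m_1^*-h_1-\bar z|\le M\beta_1^N,\qquad v_1^*-w_1\asymp M^2\beta_2^N .$$

As $M\to\infty$, the ratio $N/\log M$ converges in law to a standard exponential variable, independent of the signs. The gap between the last two spikes tends to infinity in probability. Put

$$\lambda_1=\frac1{\log(1/\beta_1)}<\lambda_2=\frac1{\log(1/\sqrt{\beta_2})},$$

with $\lambda_1=0$ if $\beta_1=0$. Let $\bar h=(h_1+h_2)/2$, and choose $\nu$ outside the countable set where $\mathbb P(\bar z=-\bar h)>0$. There are three regimes, with all limits taken in probability.

1. If $N/\log M<\lambda_1$, then $|m_1^*|\asymp M\beta_1^N\to\infty$, so coordinate 1 is selected. Its step is $O((\beta_1/\sqrt{\beta_2})^N)$, which tends to zero.
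2. If $\lambda_1<N/\log M<\lambda_2$, then $m_1^*\to h_1+\bar z$ and $v_1^*\to\infty$. Coordinate 1 is selected when $\bar z>-\bar h$, but its step tends to zero. Coordinate 2 is selected when $\bar z<-\bar h$.
3. If $N/\log M>\lambda_2$, the selection is the same as in regime 2, and $v_1^*\to w_1$.

By bounded convergence, the expected contribution of a greedy step tends to

$$e^{-\lambda_2}h_1\,\mathbb E\Big[\frac{h_1+\bar z}{\sqrt{w_1}};\ \bar z>-\bar h\Big]+e^{-\lambda_1}h_2\,\mathbb E\Big[\frac{h_2+\bar z}{\sqrt{w_2}};\ \bar z<-\bar h\Big].$$

As $\nu\to0$, this equals

$$\nu\,\frac{\mathbb E|\bar z|}{2\sqrt{1+\varepsilon}}\big(u_1e^{-\lambda_2}-e^{-\lambda_1}\big)+o(\nu).$$

The same limits show that an exploration step contributes $o(\nu)$, because $\mathbb E\bar z=0$. Choose $1<u_1<e^{\lambda_2-\lambda_1}$, then $\nu$ small, and then $M$ large. This gives $\mathbb EF(m^*,v^*)<0$. ∎
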